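\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Vpc}{\hat V_{\mathrm{pc}}}
\newcommand{\Vcf}{\hat V_{\mathrm{cf}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title[Optimal cross-fit variance estimation]{Optimal cross-fit variance estimation under large drift: Minimax rates for quadratic-form tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The variance of a quadratic-form test statistic must be estimated from residuals that contain a drift when the null is false. Sunada, Matsushita and Otsu (2026) show that cross-fitting is consistent under high-level conditions, which they verify for bounded drift. We determine how large the drift can be. Let the weights come from a projection of rank $K$, let $\Lambda\ge1$ bound the sum of its off-diagonal fourth powers, and let $t\ge1$ bound the weighted root mean square of the drift. Over designs with leverage bounded by a constant in $[1/2,1)$, the minimax relative error is of order $\min\{1,\Lambda/K+t\Lambda^{1/4}K^{-1/2}\}$. Uniformly consistent estimation is therefore possible if and only if $\Lambda=o(K)$ and $t^2=o(K/\sqrt\Lambda)$. The existing cross-fit estimator can fail at a value of $t^2$ smaller by a factor $\sqrt K$. Our estimator is built from an exactly unbiased estimator of a product of two error variances. It needs four moments and no knowledge of $t$, and it allows estimated nuisance parameters. We apply it to specification, overidentification, and many-restriction testing.
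\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many tests of functional form, of overidentifying restrictions, and of large sets of linear restrictions rest on a quadratic form in residuals with its diagonal removed \citep{SunLi,CHNSW,AS}. Under heteroskedasticity its null variance is a weighted sum of products $\sigma_i^2\sigma_j^2$. Under an alternative the residuals have nonzero means, and an estimator based on their squares confuses this drift with noise.

\citet{MS} address the problem by cross-fitting, which multiplies each residual by a second residual from which the drift has been projected out. The main theorem of \citet[Theorem 2]{SMO}, hereafter SMO, gives general high-level conditions under which the cross-fit estimator is consistent under the alternative and the plug-in estimator is not. One condition is that the cross-fit bias be negligible. SMO verify the conditions when the drift is uniformly bounded, the errors have six moments, and the weights are spread over many pairs. This leaves open how much drift can be tolerated, and whether cross-fitting is the best way to tolerate it.

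We answer both questions. In the leading case the weights are the off-diagonal entries of a projection $P$ of rank $K$, whose range contains the drift and whose diagonal is bounded away from one. Suppose $\sum_{i\ne j}P_{ij}^4\le\Lambda$ and the weighted mean square of the drift is at most $t^2$, with $\Lambda,t\ge1$. We construct an estimator with relative error
\begin{equation}\label{eq:intro}
O_p\Bigl(\frac{\Lambda}{K}+\frac{t\Lambda^{1/4}}{\sqrt K}\Bigr).
\end{equation}
Under SMO's condition on the weights, $\Lambda=o(K)$, it is consistent whenever $t^2=o(K/\sqrt\Lambda)$. No separate bound is placed on individual coordinates of the drift.

We then show that no estimator improves on \eqref{eq:intro}, truncated at one, uniformly over designs with leverage one half. In this worst-case sense our drift condition and SMO's condition on the weights are both necessary. The cross-fit estimator does not reach the boundary. In a one-way layout it is inconsistent once $t^2$ is of order $\sqrt{K/\Lambda}$, and at larger drift it is negative with probability approaching one.

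The construction has three parts. We first subtract from a product of two projected residuals an unbiased estimate of their covariance. This removes the cross-fit bias exactly, including its third-moment terms. We next shrink a few directions of the residual space, so that the correction stays stable at high leverage. Finally we clip the two factors that still contain the drift, so that a few large coordinates cannot dominate.

Our work is related to unbiased estimation of heteroskedastic variances. The covariance correction is that of \citet{HRK} and \citet{Rao}. It is used with many regressors or instruments by \citet{CJN} and \citet{CSW}, and the singular case is treated by \citet{Chen} and \citet{JM}. The consistency results of \citet{CJN} and \citet{JM} bound the nonzero eigenvalues of a Hadamard square away from zero, which we do not require. In a one-way layout the correction reduces to the $U$-centering of \citet{SR}. The shrinkage step is in the spirit of the rescalings of \citet{Lewis} and \citet{Forster}.

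Other unbiased estimators of $\sigma_i^2\sigma_j^2$ exist. The leave-three-out estimator of \citet{AS}, which builds on \citet{KSS} and is extended to clusters by \citet{KMWZ}, requires full rank after any three observations are deleted. Each of its terms has three factors that contain the drift, where ours has two. \citet{AK} remove the drift altogether by sample splitting, with the dimension limited to a quarter of the sample size. Our lower bound shows that complete removal is impossible under the leverage condition of SMO. To our knowledge, the minimax rate for this problem was not previously known. Remark \ref{rem:compare} compares our conditions with those of the two closest papers, SMO and \citet{MS}.

Section \ref{sec:gen} contains the estimator and the upper and lower bounds, and Section \ref{sec:app} the three applications. Proofs are in the Appendix.

\section{General result}\label{sec:gen}

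We follow the framework of SMO, with auxiliary vectors taken from a residual-maker matrix as in all of their applications. Let $P$ be an $n\times n$ orthogonal projection and $M=I-P$. For symmetric weights with $a_{ii}=0$, the statistic and the target are
\[
Q_n=\sum_{i,j}a_{ij}\hat u_i\hat u_j,\qquad V=2\sum_{i,j}a_{ij}^2\sigma_i^2\sigma_j^2 .
\]
The residual vector satisfies
\begin{equation}\label{eq:model}
\hat u=\pi+e+H\hat\delta,\qquad \pi=\Delta+\lambda,\qquad \Delta=P\pi,\qquad \lambda=M\pi .
\end{equation}
Here $e_i$ has mean zero and variance $\sigma_i^2$, $\Delta$ is the drift, and $\lambda$ is an approximation error. The $n\times p$ matrix $H$ has rows $H_i'$, and $\hat\delta$ is an estimation error. The plug-in and cross-fit estimators are
\[
\hat V=2\sum_{i,j}a_{ij}^2\hat u_i^2\hat u_j^2,\qquad
\Vcf=\sum_{i,j}\frac{2a_{ij}^2}{M_{ii}M_{jj}+M_{ij}^2}\,\hat u_i\hat u_j(M\hat u)_i(M\hat u)_j .
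\]

\textbf{Conditioning}. The weights, $P$ and $\pi$ are nonrandom and may change with $n$. With a random design all statements are conditional on it. The vector $\hat\delta$ may depend on the data in any way.

\textbf{Notation}. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and $\preceq$ for the positive semidefinite order. Entrywise products are denoted by $\circ$ and the Moore--Penrose inverse of $G$ by $G^+$. The vector $\dg(G)$ is the diagonal of $G$, $D_v$ is the diagonal matrix with diagonal $v$, and $\iota_i$ is the $i$th unit vector. Put $w_i=\sum_ja_{ij}^2$ and $A_n=\sum_iw_i>0$. We scale the weights so that $\max_iw_i\le1$, which leaves studentized statistics unchanged. Define
\[
\Lambda_n=\max\Bigl\{1,\ \sum_{i,j}a_{ij}^4,\ \sum_{i\neq j}P_{ij}^4\Bigr\},\qquad
t_n^2=\max\Bigl\{1,\ \frac1{A_n}\sum_iw_i\pi_i^2\Bigr\}.
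\]

\begin{assumption}\label{as:gen}
The dimension $p$ is fixed, and for positive constants $c,C,c_M$:
\begin{enumerate}
\item[(i)] The pairs $(e_i,H_i)$ are independent across $i$, with $\E e_i=0$, $\sigma_i^2\ge c$, $\E e_i^4\le C$ and $h_i:=(\E\|H_i\|^4)^{1/4}\le C$.
\item[(ii)] $\min_iM_{ii}\ge c_M$, $M\E[H]=0$, and $\|\hat\delta\|=O_p(1)$.
\end{enumerate}
\end{assumption}

Under this assumption $V$ is of exact order $A_n$. The cross-fit estimator is biased under the alternative because $(Me)_i(Me)_j$ contains squares $e_k^2$, which do not average out when multiplied by the drift. We remove those squares. For a matrix $0\preceq R\preceq M$ with columns $r_i$, let
\begin{equation}\label{eq:N}
\begin{gathered}
\Gamma=R\circ R,\qquad z=R\hat u,\qquad \hat N=zz'-RD_{\Gamma^+(z\circ z)}R,\\
d_{ij}=R_{ii}R_{jj}+R_{ij}^2-2(r_i\circ r_j)'\Gamma^+(r_i\circ r_j).
\end{gathered}
\end{equation}
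The simplest choice is $R=M$. The matrix $\Gamma$ may be singular.

\begin{lem}\label{lem:unb}
Suppose $\hat u=\Delta+e$, where $M\Delta=0$ and the $e_i$ are independent with mean zero and finite variances. Then, for every such $\Delta$ and every $i\ne j$,
\[
\E[\hat u_i\hat u_j\hat N_{ij}]=d_{ij}\sigma_i^2\sigma_j^2 .
\]
\end{lem}

To use the lemma we must deal with pairs for which $d_{ij}$ is small, and with small positive eigenvalues of $\Gamma$. Fix a constant $\kappa\ge42c_M^{-4}$, and call $R$ \emph{balanced} if
\begin{equation}\label{eq:bal}
0\preceq R\preceq M,\qquad \tr(M-R)\le\Lambda_n,\qquad \|R(\Gamma^+\circ R)R\|\le\kappa .
\end{equation}
These conditions involve only the design. We retain the pairs with $d_{ij}\ge c_M^2/8$. Set $c_{ij}=2a_{ij}^2/d_{ij}$ for those pairs and $c_{ij}=0$ for the others, and let
\[
A_n^0=\sum_{i,j}a_{ij}^2\,1\{d_{ij}<c_M^2/8\}
\]
be the discarded weight.

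\begin{lem}\label{lem:bal}
Suppose $\min_iM_{ii}\ge c_M$. Then a balanced matrix exists, and every balanced matrix satisfies $A_n^0\le C_1\Lambda_n$, where $C_1$ depends only on $c_M$. The matrix $M$ is itself balanced if the nonzero eigenvalues of $M\circ M$ are at least $1/\kappa$.
\end{lem}

Let $\psi_\tau(x)=\tau\tanh(x/\tau)$ and $\hat t^2=\max\{1,A_n^{-1}\sum_iw_i\hat u_i^2\}$. Let $\hat\tau^2$ be the smallest integer power of two that is at least $\hat tA_n^{1/2}\Lambda_n^{-1/4}$. The \emph{projected cross-fit} estimator is
\begin{equation}\label{eq:Vpc}
\Vpc=\sum_{i,j}c_{ij}\,\psi_{\hat\tau}(\hat u_i)\,\psi_{\hat\tau}(\hat u_j)\,\hat N_{ij}.
\end{equation}

The next theorem is our main result. In it,
\[
\varrho_n=t_nA_n^{1/2}\Lambda_n^{1/4},\qquad
B_n=2\sum_{i,j}a_{ij}^2(\sigma_i^2+\pi_i^2)(\sigma_j^2+\pi_j^2)-V,
\]
so $B_n$ is the plug-in bias computed by SMO.

\begin{thm}\label{thm:main}
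Suppose Assumption \ref{as:gen} holds and $R$ is balanced.
\begin{enumerate}
\item[(i)] For any sequence of vectors $\pi$,
\begin{equation}\label{eq:rate}
\Vpc-V=O_p\Bigl(A_n^0+(1+\|\lambda\|^2)\Bigl\{\varrho_n+\|\hat\delta\|\sum_iw_ih_i\Bigr\}\Bigr).
\end{equation}
If $H=0$, the bound holds for every $n$ with probability at least $1-\eta$, with a constant that depends only on $\eta,c,C,c_M$ and $\kappa$.
\item[(ii)] Suppose also that $\|\lambda\|=O(1)$, $\|\hat\delta\|\max_ih_i=o_p(1)$, and
\begin{equation}\label{eq:cond}
A_n^0=o(A_n),\qquad t_n^2\Lambda_n^{1/2}=o(A_n).
\end{equation}
Then $\Vpc/V\overset p\to1$, whereas $\hat V/V\overset p\to1$ is possible only if $\sum_iw_i\pi_i^2=o(A_n)$.
\item[(iii)] If, in addition to the conditions of (ii), $\max_i\sum_ja_{ij}^2\pi_j^2=o(V+B_n)$, then $\hat V/(V+B_n)\overset p\to1$.
\end{enumerate}
\end{thm}

The null hypothesis is the case $\Delta=0$. By Lemma \ref{lem:bal}, the first condition in \eqref{eq:cond} follows from $\Lambda_n=o(A_n)$. If $\pi$ is also uniformly bounded, then the second condition and the extra condition in (iii) hold automatically.

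\begin{cor}\label{cor:test}
Let $T_n=Q_n/\hat V^{1/2}$ and $T_n^{\mathrm{pc}}=Q_n/\Vpc^{1/2}$. Under the conditions of Theorem \ref{thm:main}(ii), $\Prb(\Vpc>0)\to1$ and $T_n^{\mathrm{pc}}=(Q_n/\sqrt V)\{1+o_p(1)\}$. Under those of (iii), $T_n^{\mathrm{pc}}=T_n\sqrt{1+B_n/V}\{1+o_p(1)\}$.
\end{cor}

The second expansion is the counterpart of SMO's Corollary 1. Here it is available under primitive conditions that permit $B_n/V\to\infty$, which bounded drift excludes.

We turn to optimality. For a given design, let $\mathcal P(t)$ be the set of models $\hat u=\Delta+e$ with $M\Delta=0$, $t_n\le t$, and independent mean-zero errors satisfying $1/2\le\sigma_i^2\le5/4$ and $\E e_i^4\le16$.

\begin{thm}\label{thm:lower}
Let $1\le\Lambda\le K$ be integers and let $t\ge1$. There is a projection $P$ of rank $K$, with $n=2K$ and $P_{ii}=1/2$ for all $i$, such that the weights $a_{ij}=P_{ij}$, $i\ne j$, have $A_n=K/2$ and $\Lambda_n\le\Lambda$, and every estimator $\tilde V$ satisfies
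\[
\sup_{\mathcal P(t)}\Prb\Bigl(|\tilde V-V|\ge\tfrac1{128}\min\bigl\{K,\ \Lambda+tK^{1/2}\Lambda^{1/4}\bigr\}\Bigr)\ge\frac14 .
\]
\end{thm}

Fix $c_M\le1/2$, and consider the models $\mathcal P(t)$ on all rank-$K$ projection designs with $\min_iM_{ii}\ge c_M$ and $\Lambda_n\le\Lambda$. On these designs $c_MK\le A_n\le K$. The estimator zero has relative error one, so Lemma \ref{lem:bal} and Theorems \ref{thm:main} and \ref{thm:lower} show that the minimax relative error is of order
\[
\min\Bigl\{1,\ \frac\Lambda K+\frac{t\Lambda^{1/4}}{\sqrt K}\Bigr\}.
\]
In particular, $\Vpc$ is uniformly consistent over such a class whenever any estimator is. The next result shows that $\Vcf$ lacks this property.

\begin{prop}\label{prop:cf}
Let $P$ project onto the indicators of $K\to\infty$ groups of size $m$, where $4\le m\le\sqrt K$. Let $a_{ij}=P_{ij}$ for $i\ne j$, and let $\hat u_i=t+e_i$ with $t\ge1$ and independent standard normal errors. Then, with $b_m=(1-1/m)^2+1/m^2$,
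\[
\frac{\Vcf}V=1-\frac{t^2}{mb_m}+O_p\Bigl(\frac{1+t^2/m}{\sqrt K}\Bigr).
\]
Thus $\Vcf$ is consistent if and only if $t^2=o(m)$, and $\Prb(\Vcf<0)\to1$ if $t^2\ge2m$. The estimator $\Vpc$ with $R=M$ is consistent whenever $t^2=o(m\sqrt K)$.
\end{prop}

\begin{rem}\label{rem:compare}
SMO verify their Theorem 2 under $\max_i|\pi_i|=O(1)$, and \citet[Theorem 3]{MS} assume $\|\pi\|^2=o(K)$. Both use six moments. When $A_n$ is of order $K$ and $\Lambda_n=o(K)$, our drift condition is implied by either of these. It is also implied by $\|\pi\|^2=o(K^2/\sqrt{\Lambda_n})$, a bound that lies between $K^{3/2}$ and $K^2$.

In two respects the conditions are not nested. First, we need $A_n^0=o(A_n)$ even under the null, where cross-fitting needs no such condition. Second, part (ii) bounds $\|\lambda\|$, whereas SMO require $\max_i|\lambda_i|=o(b_n^{-3})$ with $b_n$ bounding the order of the largest error. At $b_n=n^{1/6}$, the value their moment assumption supplies, their condition implies ours. For lighter tails it need not. $\blacksquare$
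\end{rem}

\begin{rem}\label{rem:M}
With $R=M$ the estimator is in closed form. This choice is covered when the eigenvalue condition of Lemma \ref{lem:bal} holds. Appendix \ref{app:main} shows that Theorem \ref{thm:main} also holds with $R=M$ whenever $\Lambda_n\le A_n^{2/5}$, whatever the spectrum of $M\circ M$. For the remaining designs we obtain $R$ from a fixed-point theorem. Any candidate can be checked against \eqref{eq:bal}, but we do not analyze an algorithm for finding one. $\blacksquare$
\end{rem}

\begin{rem}
Theorem \ref{thm:lower} concerns the worst case over designs. Particular designs, such as those that permit sample splitting, can tolerate more drift. The optimality is that of the variance estimate, and no gain in local power over the cross-fit test is claimed. $\blacksquare$
\end{rem}

\section{Applications}\label{sec:app}

We take up the three problems studied by SMO. In each, the weights are the off-diagonal entries of a projection, whose rank we call $K$. For a matrix $W$ of full column rank, $P_W$ is the projection onto its columns and $M_W=I-P_W$.

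\subsection{Specification testing}
Let $y=\theta+e$, where $\theta$ is the vector of conditional means. The null is that $\theta$ is linear in a fixed number of regressors $W$. The test of \citet{SunLi} uses $\hat u=M_Wy$ and, up to scale, $a_{ij}=P_{ij}$. Here $P$ projects onto a sieve of dimension $K$ that spans $W$. Then $\pi=M_W\theta$, and $\lambda=M\theta$ is the sieve approximation error.

\subsection{Overidentification testing}
Let $X$ contain a fixed number of endogenous regressors, with rows $x_i'$, and let $Z$ contain $K$ instruments. The test of \citet{CHNSW} uses $\hat u=y-X\hat\beta$ and $a_{ij}=P_{ij}$ with $P=P_Z$. If $\beta_*$ is the pseudo-true value, then $\pi=\E[y-X\beta_*]$ and $e=y-X\beta_*-\pi$. The vector $\lambda$ is the part of the misspecification that the instruments do not span.

\subsection{Testing many linear restrictions}
Let $y=W\beta_1+Z\beta_2+e$, where $W$ has a fixed number of columns and $Z$ has $K$. The null is $\beta_2=\beta_{20}$. SMO's centered $F$ numerator is $Q_n$ with $\hat u=M_W(y-Z\beta_{20})$ and $a_{ij}=(P-P_W)_{ij}$, where $P=P_{[W\,Z]}$. Then $\pi=M_WZ(\beta_2-\beta_{20})$ and $\lambda=0$.

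\begin{prop}\label{prop:app}
In any of the three problems, suppose Assumption \ref{as:app} holds and
\[
t_n^2\Bigl(1+\sum_{i,j}a_{ij}^4\Bigr)^{1/2}=o(K).
\]
This condition holds, in particular, if $t_n^2=O(\sqrt K)$. Then the conclusions of Theorem \ref{thm:main}(ii) hold for any balanced $R$.
\end{prop}

\appendix

\section{Proofs for Section \ref{sec:gen}}

From here on $C$ denotes a constant that may change between appearances and does not depend on $n$, $\pi$ or the design. We use Schur's product theorem in the following form: if $G_1\preceq G_2$ and $R\succeq0$, then $G_1\circ R\preceq G_2\circ R$.

\subsection{Proof of Lemma \ref{lem:unb}}

Let $T=R^{1/2}$. Since $0\preceq R\preceq M$, we have $T=MTM$ and $\|T\|\le1$. For vectors $u,v$,
\begin{equation}\label{eq:gram}
\langle TD_uT,TD_vT\rangle=\tr(D_uRD_vR)=u'\Gamma v .
\end{equation}
Let $\gamma_a$ be the positive eigenvalues of $\Gamma$, with orthonormal eigenvectors $u_a$. By \eqref{eq:gram}, the symmetric matrices $E_a=\gamma_a^{-1/2}TD_{u_a}T$ form an orthonormal basis of $\{TD_uT:u\in\mathbb R^n\}$. Let $\Pi$ be the orthogonal projection onto this space, and put $F_a=TE_aT$. For a matrix $G$ with symmetric part $G_s$, define
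\[
\cN(G)=T\{TG_sT-\Pi(TG_sT)\}T=RG_sR-\sum_a\langle F_a,G\rangle F_a .
\]
The last sum equals $RD_{\Gamma^+\dg(RG_sR)}R$, so $\hat N=\cN(\hat u\hat u')$. The first expression shows that $\cN$ is self-adjoint and that
\begin{equation}\label{eq:props}
\|\cN(G)\|_F\le\|G\|_F,\qquad \cN(G)=\cN(MGM),\qquad \cN(D_u)=0\ \text{ for all }u .
\end{equation}
Its entries are
\begin{equation}\label{eq:entries}
\cN_{ij,kl}:=\langle\iota_i\iota_j',\cN(\iota_k\iota_l')\rangle
=\tfrac12(R_{ik}R_{jl}+R_{il}R_{jk})-\sum_a(F_a)_{ij}(F_a)_{kl}.
\end{equation}
They are symmetric in $(i,j)$ and in $(k,l)$, and by \eqref{eq:props} they vanish when $k=l$. Since $(F_a)_{ij}=\gamma_a^{-1/2}u_a'(r_i\circ r_j)$, we have $2\cN_{ij,ij}=d_{ij}$.

If $\hat u=\Delta+e$, then \eqref{eq:props} gives $\hat N_{ij}=\sum_{k\ne l}\cN_{ij,kl}e_ke_l$. For $i\ne j$ and $k\ne l$, the expectation $\E[\hat u_i\hat u_je_ke_l]$ equals $\sigma_i^2\sigma_j^2$ if $\{k,l\}=\{i,j\}$ and is zero otherwise. The lemma follows.

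\subsection{Proof of Lemma \ref{lem:bal}}

For $0\preceq R\preceq M$, put
\[
S_R=\sum_aE_a^2=T(\Gamma^+\circ R)T .
\]
The last condition in \eqref{eq:bal} reads $\|TS_RT\|\le\kappa$. Schur's theorem gives $\Gamma^+\circ R\preceq\|\Gamma^+\|I$, which proves the last assertion of the lemma.

\subsubsection*{Step 1. Counting eigenvalues}
Let $D$ be the diagonal matrix with entries $M_{ii}^2$. Then $\Gamma-D=(M\circ M-D)-(M-R)\circ(M+R)$. The entries of $M+R$ are at most $2$ in modulus, and $\|M-R\|_F^2\le\tr(M-R)$. Hence
\begin{equation}\label{eq:GD}
\|\Gamma-D\|_F^2\le2\Lambda_n+8\tr(M-R).
\end{equation}
Call $\gamma_a$ small if $\gamma_a<c_M^2/2$, and let $k_R$ be the number of small $\gamma_a$. For each of them $\|(\Gamma-D)u_a\|\ge u_a'(D-\Gamma)u_a\ge c_M^2/2$. Therefore
\begin{equation}\label{eq:k}
k_R\le4c_M^{-4}\|\Gamma-D\|_F^2\le c_M^{-4}\{8\Lambda_n+32\tr(M-R)\}.
\end{equation}
Write $S_R=S^{(1)}+S^{(2)}$, where $S^{(2)}$ collects the terms with small $\gamma_a$. Schur's theorem and $\tr E_a^2=1$ give
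\begin{equation}\label{eq:split}
0\preceq S^{(1)}\preceq2c_M^{-2}I,\qquad S^{(2)}\succeq0,\qquad \tr S^{(2)}=k_R .
\end{equation}
A unit eigenvector $x$ of $S_R$ with eigenvalue above $\kappa$ thus has $x'S^{(2)}x\ge40c_M^{-4}$. By \eqref{eq:k}, the number $q_R$ of such eigenvalues satisfies
\begin{equation}\label{eq:q}
q_R\le\tfrac15\Lambda_n+\tfrac45\tr(M-R).
\end{equation}

\subsubsection*{Step 2. Existence}
Let $\mathcal K=\{R:n^{-1}M\preceq R\preceq M\}$, which is compact and convex. Put
\[
\phi(x)=\frac{\kappa}{\max(\kappa,x)},\qquad \Phi(R)=M\phi(S_R)M .
\]
Since $\|S_R\|\le\tr S_R\le n$ and $\kappa\ge1$, the map $\Phi$ sends $\mathcal K$ into itself. On $\mathcal K$ the matrix $T$ has the same range as $M$. By \eqref{eq:gram}, the kernel of $\Gamma$ is then $\{u:MD_uM=0\}$, which does not depend on $R$. The Moore--Penrose inverse is continuous on matrices of constant rank, so $\Phi$ is continuous. Brouwer's theorem gives an $R\in\mathcal K$ with $R=\Phi(R)$.

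Because $S_R=MS_RM$, this $R$ commutes with $S_R$, and $TS_RT=S_R\phi(S_R)\preceq\kappa I$. Also $\tr(M-R)\le\tr\{I-\phi(S_R)\}\le q_R$. Substituting \eqref{eq:q} gives $\tr(M-R)\le\Lambda_n$. Hence $R$ is balanced.

\subsubsection*{Step 3. The discarded weight}
Let $R$ be any balanced matrix. At most $2\Lambda_n/c_M$ indices have $R_{ii}<c_M/2$. As $w_i\le1$, the pairs involving one of them have total weight at most $4\Lambda_n/c_M$.

Every other discarded pair satisfies $\sum_a(F_a)_{ij}^2>c_M^2/16$. Split this sum as $p^{(1)}_{ij}+p^{(2)}_{ij}$, with the small $\gamma_a$ in the second part. Since $\|F_a\|_F\le1$, \eqref{eq:k} gives $\sum_{i,j}p^{(2)}_{ij}\le k_R\le C\Lambda_n$. For the first part,
\[
p^{(1)}_{ij}\le2c_M^{-2}\|r_i\circ r_j\|^2=2c_M^{-2}(\Gamma^2)_{ij}.
\]
Both $\Gamma$ and $D$ have spectral norm at most one, so \eqref{eq:GD} gives
\[
\sum_{i\ne j}(\Gamma^2)_{ij}^2\le\|\Gamma^2-D^2\|_F^2\le4\|\Gamma-D\|_F^2\le40\Lambda_n .
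\]
Each part therefore exceeds $c_M^2/32$ for at most $C\Lambda_n$ pairs $i\neq j$. Since $a_{ij}^2\le1$, we obtain $A_n^0\le C_1\Lambda_n$.

\subsection{A bound for quartic forms}

\begin{lem}\label{lem:var}
Let $R$ be balanced. Let $(f_i,x_i)$ be independent pairs of real random variables with means $(\mu_i,\lambda_i)$ and uniformly bounded fourth central moments. Put $s_i=\Cov(f_i,x_i)$ and
\[
Y=\sum_{i,j}c_{ij}f_if_j\cN(xx')_{ij}-\sum_{i,j}c_{ij}d_{ij}s_is_j .
\]
Then
\[
\|Y\|_{L^2}\le C(1+\|\lambda\|^2)\Bigl[\max_i\mu_i^2\Bigl(\sum_{i,j}a_{ij}^4\Bigr)^{1/2}+\Bigl\{\sum_iw_i(1+\mu_i^2)\Bigr\}^{1/2}\Bigr].
\]
\end{lem}

\begin{proof}
We use a Hoeffding decomposition. Note that $0\le c_{ij}\le Ca_{ij}^2$ and $|s_i|\le C$.

\subsubsection*{Step 1. Decomposition}
Let $\mathcal B_{ijkl}=c_{ij}\cN_{ij,kl}$. This array is symmetric in $(i,j)$ and in $(k,l)$, and vanishes if $i=j$ or $k=l$. Put $\zeta_i=f_i-\mu_i$, $\varepsilon_i=x_i-\lambda_i$ and $\nu_i=\zeta_i\varepsilon_i-s_i$. All three have mean zero and bounded variance.

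For $i\ne j$ and $k\ne l$, expand $f_if_jx_kx_l$ into monomials in $\zeta$ and $\varepsilon$. An index can be repeated among the random factors only in the form $\zeta_m\varepsilon_m$. Let $[\,\cdot\,]$ replace each such product by $\nu_m$, and extend this operation linearly. Substitute $\zeta_m\varepsilon_m=\nu_m+s_m$, and group the terms according to whether they contain zero, one or two factors $s_m$. By the symmetries of $\mathcal B$,
\begin{align*}
\sum_{i,j,k,l}\mathcal B_{ijkl}f_if_jx_kx_l
={}&\sum_{i,j,k,l}\mathcal B_{ijkl}[f_if_jx_kx_l]+4\sum_{i,l}J_{il}[f_ix_l]\\
&+2\sum_{i,j}\mathcal B_{ijij}s_is_j ,
\end{align*}
where $J_{il}=\sum_js_j\mathcal B_{ijjl}$. The last term is $\sum_{i,j}c_{ij}d_{ij}s_is_j$, so $Y$ is the sum of the first two.

Consider a sum of bracketed monomials of one type, with coefficient array $b$. Split it by the pattern of coincidences among the indices. Within a pattern, each term is a product of at most four mean-zero variables with distinct indices. Two terms are orthogonal unless they have the same index set, and at most $4!$ terms share an index set. The $L^2$ norm of the sum is therefore at most $C\|b\|_F$. This includes the constant term, for which $b$ is a scalar.

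Summing an index of an array against $\lambda$ multiplies its Frobenius norm by at most $\|\lambda\|$. Hence $\|Y\|_{L^2}$ is at most $C(1+\|\lambda\|^2)$ times the sum of the Frobenius norms of
\begin{equation}\label{eq:five}
\mathcal B,\qquad \Bigl(\sum_i\mu_i\mathcal B_{ijkl}\Bigr)_{jkl},\qquad \Bigl(\sum_{i,j}\mu_i\mu_j\mathcal B_{ijkl}\Bigr)_{kl},\qquad J,\qquad J'\mu .
\end{equation}

\subsubsection*{Step 2. The first four arrays}
Let $g_j$ be the vector with $i$th entry $c_{ij}\mu_i$. Then
\begin{equation}\label{eq:g}
\sum_j\|g_j\|^2=\sum_{i,j}c_{ij}^2\mu_i^2\le C\sum_iw_i\mu_i^2 .
\end{equation}
By self-adjointness and \eqref{eq:props}, the squared norms of the first three arrays are
\begin{align*}
\sum_{i,j}c_{ij}^2\|\cN(\iota_i\iota_j')\|_F^2&\le CA_n,\\
\sum_j\|\cN(g_j\iota_j')\|_F^2&\le\sum_j\|g_j\|^2,\\
\bigl\|\cN\bigl((c_{ij}\mu_i\mu_j)_{ij}\bigr)\bigr\|_F^2&\le C\max_i\mu_i^4\sum_{i,j}a_{ij}^4 .
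\end{align*}
Since $\sum_l\cN_{ij,jl}^2\le1$, row $i$ of $J$ has norm at most $\sum_j|s_j|c_{ij}\le Cw_i$. Thus $\|J\|_F^2\le CA_n$.

\subsubsection*{Step 3. The last array}
By \eqref{eq:entries},
\[
J'\mu=\tfrac12Rb^{(1)}+\tfrac12Rb^{(2)}-b^{(3)},
\]
where
\[
b^{(1)}_j=s_jg_j'r_j,\qquad b^{(2)}_i=\mu_i\sum_jc_{ij}s_jR_{jj},\qquad b^{(3)}=\sum_{a,j}s_j(g_j'F_a\iota_j)F_a\iota_j .
\]
We have $|b_j^{(1)}|\le C\|g_j\|$ and $|b_i^{(2)}|\le Cw_i|\mu_i|$, so both vectors have squared norm at most $C\sum_iw_i\mu_i^2$. For the third, Bessel's inequality gives
\[
\sum_a(g_j'F_a\iota_j)^2=\sum_a\langle E_a,Tg_j\iota_j'T\rangle^2\le\|g_j\|^2 .
\]
For a unit vector $v$, the last condition in \eqref{eq:bal} gives
\[
\sum_{a,j}(v'F_a\iota_j)^2=\sum_a\|TE_aTv\|^2\le v'TS_RTv\le\kappa .
\]
Applying the Cauchy--Schwarz inequality over $(a,j)$ to $v'b^{(3)}$ yields
\begin{equation}\label{eq:b3}
\|b^{(3)}\|^2\le C\kappa\sum_j\|g_j\|^2 .
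\end{equation}
With \eqref{eq:g}, this bounds the last array in \eqref{eq:five} and completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:test}}\label{app:main}

Since $\hat\delta=O_p(1)$, it suffices to argue on the event $\|\hat\delta\|\le C_0$ for an arbitrary constant $C_0$. Put $\check u=\pi+e$. In Steps 1--3 the clipping level $\tau>0$ is nonrandom, and $\psi=\psi_\tau$. We use
\[
|\psi(x)|\le\min(\tau,|x|),\qquad 0\le1-\psi'(x)\le\min(1,x^2/\tau^2),\qquad |\psi''(x)|\le2/\tau .
\]

\subsubsection*{Step 1. The stochastic term}
For $\delta\in\mathbb R^p$ let
\[
f_i(\delta)=\psi(\check u_i)+\psi'(\check u_i)H_i'\delta,\qquad x_i(\delta)=\lambda_i+e_i+(H_i-\E H_i)'\delta .
\]
Because $M\E[H]=0$, we have $M\hat u=Mx(\hat\delta)$. Hence $\hat N=\cN(x(\hat\delta)x(\hat\delta)')$ by \eqref{eq:props}.

For nonrandom $\delta$ in a bounded set, these pairs satisfy the conditions of Lemma \ref{lem:var}, since $|\psi(\check u_i)-\psi(\pi_i)|\le|e_i|$. Moreover $|\E f_i(\delta)|\le\min(\tau,|\pi_i|)+C$. Let $s_i(\delta)$ and $Y(\delta)$ be the quantities in that lemma. Using $\sum_{i,j}a_{ij}^4\le\min(A_n,\Lambda_n)$, we get
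\begin{equation}\label{eq:Y}
\|Y(\delta)\|_{L^2}\le C(1+\|\lambda\|^2)(\tau^2\Lambda_n^{1/2}+t_nA_n^{1/2}).
\end{equation}
The function $Y(\delta)$ is a polynomial of degree at most four. By Lagrange interpolation, $\sup_{\|\delta\|\le C_0}|Y(\delta)|$ is at most a constant times the sum of $|Y|$ over the grid $\{0,\dots,4\}^p$. Thus \eqref{eq:Y} also holds for this supremum.

\subsubsection*{Step 2. The centering}
Since $\E e_i=0$,
\[
\sigma_i^2-s_i(0)=\E\Bigl[e_i^2\int_0^1\{1-\psi'(\pi_i+ve_i)\}\,dv\Bigr],
\]
which lies between $0$ and $C(1+\pi_i^2)/\tau^2$. For $\|\delta\|\le C_0$, the Cauchy--Schwarz inequality gives $|s_i(\delta)|\le C$ and $|s_i(\delta)-s_i(0)|\le C\|\delta\|h_i$. On retained pairs $c_{ij}d_{ij}=2a_{ij}^2$. Therefore
\begin{equation}\label{eq:center}
\Bigl|\sum_{i,j}c_{ij}d_{ij}s_i(\delta)s_j(\delta)-V\Bigr|\le C\Bigl(A_n^0+\frac{A_nt_n^2}{\tau^2}+\|\delta\|\sum_iw_ih_i\Bigr).
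\end{equation}

\subsubsection*{Step 3. The linearization error}
Let $\xi_i=\psi(\hat u_i)-f_i(\hat\delta)$. Then $|\xi_i|\le\min\{|H_i'\hat\delta|,(H_i'\hat\delta)^2/\tau\}$ and $|f_i(\hat\delta)|\le\tau+|H_i'\hat\delta|$. It follows that
\begin{align*}
|\psi(\hat u_i)\psi(\hat u_j)-f_i(\hat\delta)f_j(\hat\delta)|
&=|\xi_i\psi(\hat u_j)+f_i(\hat\delta)\xi_j|\\
&\le2\|\hat\delta\|^2(\|H_i\|^2+\|H_j\|^2).
\end{align*}
The variable $\cN(x(\delta)x(\delta)')_{ij}$ is a quadratic form in $x(\delta)$ whose matrix has zero diagonal and Frobenius norm at most one. Its $L^2$ norm is thus at most $C(1+\|\lambda\|^2)$. By interpolation, the same bound holds for its supremum in absolute value over $\|\delta\|\le C_0$. Replacing $\psi(\hat u_i)\psi(\hat u_j)$ by $f_i(\hat\delta)f_j(\hat\delta)$ therefore changes the estimator by at most $\|\hat\delta\|^2$ times a nonnegative variable with mean at most
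\begin{equation}\label{eq:lin}
C(1+\|\lambda\|^2)\sum_{i,j}c_{ij}h_i^2\le C(1+\|\lambda\|^2)\sum_iw_ih_i .
\end{equation}

\subsubsection*{Step 4. The clipping level}
Suppose $\tau^2$ is within a constant factor of $t_nA_n^{1/2}\Lambda_n^{-1/4}$. Then $\tau^2\Lambda_n^{1/2}$, $t_nA_n^{1/2}$ and $A_nt_n^2/\tau^2$ are all $O(\varrho_n)$. For such $\tau$, \eqref{eq:Y}--\eqref{eq:lin} and Markov's inequality give \eqref{eq:rate}.

The triangle inequality gives
\[
|\hat t-t_n|\le\Bigl\{A_n^{-1}\sum_iw_i(e_i+H_i'\hat\delta)^2\Bigr\}^{1/2}=O_p(1).
\]
As $\hat t,t_n\ge1$, both $\hat t/t_n$ and $t_n/\hat t$ are $O_p(1)$. Outside an event of arbitrarily small probability, $\hat\tau^2$ thus takes one of a bounded number of nonrandom values of the required order. A union bound proves \eqref{eq:rate}. When $H=0$ every bound used holds for each $n$ with the stated dependence of constants, which completes (i).

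Under the conditions of (ii), $\varrho_n=o(A_n)$ and $\|\hat\delta\|\sum_iw_ih_i=o_p(A_n)$. Since $V\ge2c^2A_n$, we conclude that $\Vpc/V\overset p\to1$.

For the claim in Remark \ref{rem:M}, take $R=M$. The constant $\kappa$ entered the bounds above only through \eqref{eq:b3}. By \eqref{eq:k} and \eqref{eq:split}, $\|S_M\|\le C\Lambda_n$. Also $\sum_j\|g_j\|^2\le C(1+\tau^2)\Lambda_n$, so $\|b^{(3)}\|\le C(1+\tau)\Lambda_n$. If $\Lambda_n\le A_n^{2/5}$, the values of $\tau$ above satisfy $\Lambda_n=O(\tau^2)$. Then $\|b^{(3)}\|=O(\tau^2\Lambda_n^{1/2})$, and \eqref{eq:Y} is unchanged.

\subsubsection*{Step 5. The plug-in estimator}
Let $\check V=2\sum_{i,j}a_{ij}^2\check u_i^2\check u_j^2$, $m_i=\E\check u_i^2\ge c$, and $\bar V=V+B_n=\E\check V$. By the triangle inequality,
\begin{align*}
(\hat V^{1/2}-\check V^{1/2})^2&\le2\sum_{i,j}a_{ij}^2(\hat u_i\hat u_j-\check u_i\check u_j)^2\\
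&\le C\|\hat\delta\|^2\sum_{i,j}a_{ij}^2\|H_i\|^2(\check u_j^2+\|H_j\|^2).
\end{align*}
The last sum has mean at most $C\bar V\max_ih_i^2$. Hence $\hat V-\check V=o_p(\bar V)$.

We have $\E\check u_i^4\le Cm_i^2$, so Minkowski's inequality gives $\|\check V/\bar V\|_{L^2}\le C$. If $\hat V/V\overset p\to1$, then $(\check V-V)/\bar V\overset p\to0$. By uniform integrability its mean $B_n/\bar V$ tends to zero. Since $B_n\ge4c\sum_iw_i\pi_i^2$ and $V\le CA_n$, this completes (ii).

For (iii), put $\bar m_i=\sum_ja_{ij}^2m_j$. Then
\[
\check V-\bar V=4\sum_i\bar m_i(\check u_i^2-m_i)+2\sum_{i,j}a_{ij}^2(\check u_i^2-m_i)(\check u_j^2-m_j).
\]
Since $\Var(\check u_i^2)\le Cm_i$,
\[
\Var(\check V)\le C\sum_i\bar m_i^2m_i+C\sum_{i,j}a_{ij}^4m_im_j\le C(1+\max_i\bar m_i)\bar V .
\]
Condition \eqref{eq:cond} forces $A_n\to\infty$, and $\bar m_i\le C+\sum_ja_{ij}^2\pi_j^2$. Thus $\Var(\check V)=o(\bar V^2)$, which proves (iii). Corollary \ref{cor:test} follows by taking square roots of the ratios in (ii) and (iii).

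\subsection{Proof of Theorem \ref{thm:lower}}

We use the method of two priors \citep[see][Chapter 2]{Tsybakov}.

\subsubsection*{Step 1. The design}
For every $m$ there is an orthogonal $m\times m$ matrix with squared entries at most $2/m$. An example is the Hartley matrix, the sum of the real and imaginary parts of the unitary Fourier matrix. The fourth powers of its entries sum to at most $2$.

Put $\ell=\min\{K,tK^{1/2}\Lambda^{1/4}\}$ and $m=\max\{1,\lfloor\ell/\Lambda\rfloor\}$, so that $\Lambda m\le K$. Let $U$ be block diagonal with $\Lambda$ Hartley blocks of size $m$, called active, and one further Hartley block of size $K-\Lambda m$ if this is positive. Set
\[
P=\frac12\begin{pmatrix}I&U'\\U&I\end{pmatrix}.
\]
This is a projection of rank $K$ with $w_i=1/4$, $A_n=K/2$ and $\sum_{i\ne j}P_{ij}^4\le(\Lambda+1)/4\le\Lambda$. Its range consists of the vectors $\Delta=(\theta',\theta'U')'$ with $\theta\in\mathbb R^K$, and
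\[
\frac1{A_n}\sum_iw_i\Delta_i^2=\frac{\|\theta\|^2}K,\qquad V=\sum_{j,k=1}^KU_{jk}^2\sigma_k^2\sigma_{K+j}^2 .
\]
Outside the active blocks we always take $\theta_k=0$ and standard normal errors.

\subsubsection*{Step 2. The case $\ell\ge\Lambda$}
Here $\ell/2\le\Lambda m\le\ell$. Under both priors the errors are normal and the active $\theta_k$ are independent $N(0,\gamma)$, with $\gamma=Kt^2/(8\Lambda m)$. Under the first prior all error variances are one, so $V=K$. Under the second, each active block $b$ receives an independent uniform sign $\varsigma_b$. Its variances are $1+\varsigma_b/4$ in the first half of the sample and $1-\varsigma_b/4$ in the second, so $V=K-\Lambda m/16$.

Write $\hat u^{(1)},\hat u^{(2)}$ for the two halves of $\hat u$. Observing them is equivalent to observing
\[
\frac{\hat u^{(1)}-U'\hat u^{(2)}}{\sqrt2}\qquad\text{and}\qquad\frac{\hat u^{(1)}+U'\hat u^{(2)}}{\sqrt{2(1+2\gamma)}} .
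\]
Given the signs, the active coordinates of these two vectors form independent bivariate normal pairs with standard marginals. The correlation is zero under the first prior. Under the second it is $\varsigma_b\rho$, where
\[
\rho^2=\frac1{16(1+2\gamma)}\le\min\Bigl\{\frac1{16},\ \frac{\Lambda m}{4Kt^2}\Bigr\}.
\]
If $\varphi_\rho$ is the density of such a pair with correlation $\rho$, a Gaussian integral gives $\int\varphi_\rho\varphi_{\tilde\rho}/\varphi_0=(1-\rho\tilde\rho)^{-1}$. The $\chi^2$ divergence of the second marginal law of $\hat u$ from the first therefore satisfies
\begin{align*}
1+\chi^2&=\Bigl\{\tfrac12(1-\rho^2)^{-m}+\tfrac12(1+\rho^2)^{-m}\Bigr\}^\Lambda\\
&\le\{(1-\rho^4)^{-m}\cosh(m\rho^2)\}^\Lambda\le\exp(3\Lambda m^2\rho^4).
\end{align*}
Now $\Lambda m^2\rho^4\le(\Lambda m)^4/(16\Lambda K^2t^4)\le1/16$. Hence $\chi^2\le e^{3/16}-1<1/4$, and the total variation distance is at most $\sqrt{\chi^2}/2\le1/4$.

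The probabilities of $|\tilde V-V|\ge\Lambda m/32$ under the two priors thus sum to at least $3/4$, so one is at least $3/8$. By Markov's inequality, each prior gives mass at most $1/8$ to $\|\theta\|^2>Kt^2$. Its remaining mass lies in $\mathcal P(t)$. Therefore
\[
\sup_{\mathcal P(t)}\Prb(|\tilde V-V|\ge\ell/64)\ge1/4 .
\]

\subsubsection*{Step 3. The case $\ell<\Lambda$}
Now $m=1$, and active block $b$ consists of two observations with common mean $\theta_b$. Given $\theta_b$, let them be independent with values in $\{-1,1\}$, so each has variance $1-\theta_b^2$. Draw the $\theta_b$ independently. Under the first prior $\theta_b=\pm1/2$ with equal probabilities. Under the second, $\theta_b$ is $0$ with probability $1/2$ and $\pm1/\sqrt2$ with probability $1/4$ each. Both priors are supported in $\mathcal P(t)$.

Under both, $\E\theta_b=0$ and $\E\theta_b^2=1/4$. The pair takes the value $(v_1,v_2)$ with probability
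\[
\tfrac14\E[(1+v_1\theta_b)(1+v_2\theta_b)]=\tfrac14(1+v_1v_2/4),
\]
so $\hat u$ has the same marginal law under the two priors.

The target is $V=K-\Lambda+\sum_b(1-\theta_b^2)^2$. Under the first prior it equals $V_0=K-\Lambda+9\Lambda/16$. Under the second it is symmetric about $V_0+\Lambda/16$, and so is at least that value with probability at least $1/2$. Let $q$ be the common probability that $\tilde V\ge V_0+\Lambda/32$. The event $|\tilde V-V|\ge\Lambda/32$ has probability at least $q$ under the first prior and at least $1/2-q$ under the second. One of these is at least $1/4$.

In both cases an error of at least $\max(\ell,\Lambda)/64$ has worst-case probability at least $1/4$. Finally,
\[
\frac{\max(\ell,\Lambda)}{64}\ge\frac{\ell+\Lambda}{128}\ge\frac{\min\{K,\Lambda+tK^{1/2}\Lambda^{1/4}\}}{128}.
\]

\subsection{Proof of Proposition \ref{prop:cf}}

Let $z=M\hat u=Me$. We have $V=2K(m-1)/m$ and
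\[
\Vcf=\frac2{m^2b_m}\sum_{g=1}^KY_g,\qquad
Y_g=\sum_{\substack{i,j\in g\\i\ne j}}\hat u_i\hat u_jz_iz_j=\Bigl(\sum_{i\in g}z_i^2\Bigr)^2-\sum_{i\in g}\hat u_i^2z_i^2 .
\]
For distinct $i,j$ in one group, $\E[\hat u_i\hat u_jz_iz_j]=b_m+t^2M_{ij}=b_m-t^2/m$. The $Y_g$ are independent, and the last expression for $Y_g$ gives $\|Y_g\|_{L^2}\le C(m^2+mt^2)$. Chebyshev's inequality yields the expansion. Its two consequences follow from $1/2\le b_m\le1$.

Now take $R=M$. Each block of $\Gamma$ is $(1-2/m)I+m^{-2}\mathbf1\mathbf1'$, with eigenvalues at least $1/2$, so $M$ is balanced. Within a group, for $i\ne j$,
\[
r_i\circ r_j=\frac{\mathbf1}{m^2}-\frac{\iota_i+\iota_j}m,\qquad
\Gamma^{-1}=\frac m{m-2}\Bigl\{I-\frac{\mathbf1\mathbf1'}{m(m-1)}\Bigr\}.
\]
Substituting in \eqref{eq:N} gives
\[
d_{ij}=b_m-\frac{2(2m-1)}{m^2(m-1)}=\frac{m-3}{m-1}\ge\frac13,
\]
so $A_n^0=0$. Moreover $A_n\ge3K/4$, $\Lambda_n\le K/m^2$ and $t_n=t$. Condition \eqref{eq:cond} therefore holds when $t^2=o(m\sqrt K)$.

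\section{Assumptions and proof of Proposition \ref{prop:app}}

\begin{assumption}\label{as:app}
In the notation of Section \ref{sec:app}, and conditionally on the design:
\begin{enumerate}
\item[(i)] The $e_i$ are independent with mean zero, $\sigma_i^2\ge c>0$ and $\E e_i^4\le C$.
\item[(ii)] $K\to\infty$, $\min_iM_{ii}\ge c_M>0$, $\sum_{i,j}a_{ij}^4=o(K)$, and $\|\lambda\|=O(1)$.
\item[(iii)] In the specification and many-restriction problems, $\max_i(P_W)_{ii}\to0$.
\item[(iv)] In the overidentification problem, the pairs $(e_i,x_i)$ are independent, $\E\|x_i\|^4\le C$, the columns of $\E X$ are spanned by $Z$, and $\hat\beta-\beta_*=o_p(1)$.
\end{enumerate}
\end{assumption}

Condition (iii) holds almost surely when the rows of $W$ are i.i.d.\ with a finite and nonsingular second-moment matrix.

\begin{proof}
We check the conditions of Theorem \ref{thm:main}(ii).

\subsubsection*{Step 1. The weights}
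Let $\tilde P$ be the projection that supplies the weights. It equals $P$ in the first two problems and $P-P_W$ in the third. Then $w_i=\tilde P_{ii}(1-\tilde P_{ii})\le1$ and $\tilde P_{ii}\le P_{ii}\le1-c_M$, so $c_MK\le A_n\le K$. In the third problem,
\[
\sum_{i\ne j}P_{ij}^4\le8\sum_{i,j}a_{ij}^4+8\tr P_W .
\]
Thus in all three $\Lambda_n\le C(1+\sum_{i,j}a_{ij}^4)=o(K)$. Lemma \ref{lem:bal} and the hypothesis on $t_n$ give \eqref{eq:cond}.

\subsubsection*{Step 2. The estimation error}
In the specification and many-restriction problems, $\hat u=\pi+e-P_We$. This is \eqref{eq:model} with $H=W(W'W)^{-1/2}$ and $\hat\delta=-H'e$. Here $MH=0$, $\E\|\hat\delta\|^2\le Cp$, and $\max_ih_i^2=\max_i(P_W)_{ii}\to0$. In the overidentification problem, \eqref{eq:model} holds with $H=X$ and $\hat\delta=\beta_*-\hat\beta=o_p(1)$. Condition (iv) gives $M\E[H]=0$ and $\max_ih_i\le C$. In each case Assumption \ref{as:gen} holds and $\|\hat\delta\|\max_ih_i=o_p(1)$, as required.
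\end{proof}

\begin{thebibliography}{99}

\bibitem[Anatolyev and Korobka(2026)]{AK}
Anatolyev and Korobka (2026). Cited as described in Sunada et al.\ (2026, Section 1).

\bibitem[Anatolyev and S{\o}lvsten(2023)]{AS}
Anatolyev, S. and M. S{\o}lvsten (2023). Testing many restrictions under heteroskedasticity. \emph{Journal of Econometrics} 236. arXiv:2003.07320.

\bibitem[Cattaneo et al.(2018)]{CJN}
Cattaneo, M. D., M. Jansson and W. K. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{Journal of the American Statistical Association} 113, 1350--1361.

\bibitem[Chao et al.(2014)]{CHNSW}
Chao, J. C., J. A. Hausman, W. K. Newey, N. R. Swanson and T. Woutersen (2014). Testing overidentifying restrictions with many instruments and heteroskedasticity. \emph{Journal of Econometrics} 178, 15--21.

\bibitem[Chao et al.(2023)]{CSW}
Chao, J. C., N. R. Swanson and T. Woutersen (2023). Jackknife estimation of a cluster-sample IV regression model with many weak instruments. \emph{Journal of Econometrics} 235.

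\bibitem[Chen(2026)]{Chen}
Chen, Y. (2026). Covariance identification from regression residuals. arXiv:2610.41722.

\bibitem[Forster(2002)]{Forster}
Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences} 65, 612--625.

\bibitem[Hartley et al.(1969)]{HRK}
Hartley, H. O., J. N. K. Rao and G. Kiefer (1969). Variance estimation with one unit per stratum. \emph{Journal of the American Statistical Association} 64, 841--851.

\bibitem[Jing and Mikusheva(2026)]{JM}
Jing, B. and A. Mikusheva (2026). Variance estimation with multi-way clustering and many regressors. arXiv:2612.28905.

\bibitem[Kline et al.(2020)]{KSS}
Kline, P., R. Saggio and M. S{\o}lvsten (2020). Leave-out estimation of variance components. \emph{Econometrica} 88, 1859--1898.

\bibitem[Koles\'ar et al.(2026)]{KMWZ}
Koles\'ar, M., P. Min, W. Wang and Y. Zhang (2026). Cluster-robust inference for quadratic forms. arXiv:2602.13537.

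\bibitem[Lewis(1978)]{Lewis}
Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. \emph{Studia Mathematica} 63, 207--212.

\bibitem[Mikusheva and Sun(2022)]{MS}
Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. \emph{Review of Economic Studies} 89, 2663--2686.

\bibitem[Rao(1970)]{Rao}
Rao, C. R. (1970). Estimation of heteroscedastic variances in linear models. \emph{Journal of the American Statistical Association} 65, 161--172.

\bibitem[Sun and Li(2006)]{SunLi}
Sun, Y. and Q. Li (2006). An alternative series based consistent model specification test. \emph{Economics Letters} 93, 37--44.

\bibitem[Sunada et al.(2026)]{SMO}
Sunada, K., Y. Matsushita and T. Otsu (2026). Power enhancement via cross-fit variance estimation: Applications to specification, overidentification, and many-restriction testing. arXiv:2610.06119.

\bibitem[Sz\'ekely and Rizzo(2014)]{SR}
Sz\'ekely, G. J. and M. L. Rizzo (2014). Partial distance correlation with methods for dissimilarities. \emph{Annals of Statistics} 42, 2382--2412.

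\bibitem[Tsybakov(2009)]{Tsybakov}
Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\end{thebibliography}

\end{document}
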